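\documentclass[letterpaper,12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear]{natbib}
\usepackage{amsmath,amssymb,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\Reg}{\mathcal{R}}
\newcommand{\Normal}{\mathcal{N}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\MES}{M_{\mathrm{ES}}}
\newcommand{\RIIA}{\mathcal{R}^{\mathrm{IIA}}}
\newcommand{\Rloc}{\mathcal{R}^{\mathrm{loc}}_*}
\newcommand{\Ueff}{\widehat U^{\mathrm{eff}}}
\newcommand{\tr}{\operatorname{tr}}
\newenvironment{proof}[1][Proof]{\par\medskip\noindent\textbf{#1.}\ \ignorespaces}{\hfill$\square$\par\medskip}

\title{Ranking Treatment Saturations:\\ The Sharp Near-Minimax Factor}
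\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Han, Owusu and Shin (2026) prove that the empirical success (ES) ranking of $K$ treatment saturations has local maximum regret at most $1.41884\ldots$ times the minimax regret under the welfare-weighted Kendall loss. We show that this number is exactly the supremum of the ratio over all $K$ and all covariances, and that the supremum is not attained. No rule that satisfies independence of irrelevant alternatives has a smaller universal factor. We then lower the factor for every fixed $K$, to $1.206$ for three saturations and $1.284$ for four. When the welfare estimates are independent, with arbitrary variances, we lower it to $1.323$ for all $K$ and to $1.237+0.514/(K-1)$ for large menus. The guarantee for choosing the allocation of clusters and the ranking rule together improves by the same amounts.
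\end{abstract}

\section{Introduction}\label{sec:intro}

When a programme has spillovers within villages or schools, a planner must decide what share of each group to treat. Saturation experiments compare a menu of such shares. The planner may be unable to implement the best one, and so has reason to order the whole menu. The obvious procedure, the empirical success (ES) ranking, sorts the saturations by estimated welfare. It makes no use of the precision of the estimates or of their correlation, and one would like to know how much this can cost.

\citet{hos}, henceforth HOS, give a bound. They charge each misordered pair its welfare gap and work with local asymptotics. Let $Q$ be the sum of the standard deviations of the estimated pairwise gaps. Their main theorem puts both the minimax regret and the maximum regret of ES between $b^*Q$ and $a^*Q$, where $b^*\approx0.1198$ and $a^*\approx0.1700$. Hence ES is within a factor $a^*/b^*=1.41884\ldots$ of minimax. In the two cases that they solve exactly, two saturations and an exchangeable covariance, the true ratio is one. Their results thus leave the best universal constant anywhere in $[1,a^*/b^*]$.

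Our main result is that the best universal constant equals $a^*/b^*$. We construct covariances for which the maximum regret of ES approaches $a^*Q$ while the minimax regret approaches $b^*Q$, and we show that they arise in saturation experiments. In these experiments ES is inferior to the minimax rule by almost 42\%. So is every rule that orders each pair by looking only at that pair's estimates.

The difficulty is to bound the minimax regret from above. A lower bound needs one prior. Here we must show that no prior has Bayes risk much above that of the Gaussian prior. In our construction many noisy estimates share a much smaller number of common errors. We show that, whatever the prior, a small part of the data suffices to make most welfare gaps conditionally close to scale mixtures of normals. The constant $b^*$ then reappears as an upper bound.

The construction needs both a large menu and correlated estimates, and our other results show that the factor drops when either is absent. For every fixed number $K$ of saturations we replace $b^*$ by a strictly larger constant. For independent estimates we obtain the factor $1.323$, whatever the number of saturations and however unequal the variances. This covers the experiment that records only cluster means, which is the setting of the allocation rule and the application in HOS. In that application $K=4$, and the guaranteed excess over the minimax regret falls from 42\% to 28.4\%.

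The paper continues the work on statistical treatment choice begun by \citet{manski}. The constant $a^*$ is the two-action minimax value of \citet{hp}. Optimality of the natural ranking under symmetry goes back to \citet{eaton}, and \citet{masten} proves minimaxity of ES for selecting among equally precise treatments. \citet{gm} study selection with unequal variances. That pooling information across decisions can help is the theme of compound decision theory, applied to ranking by \citet{gk}. For the loss studied here and a general covariance, we know of no earlier result beyond that of HOS.

Several tools are borrowed. The near-normality of most projections of a high-dimensional distribution is due to \citet{sudakov} and \citet{df}. See \citet{dz} for scale mixtures and \citet{reeves} for quantitative bounds. Conditioning on a weak Gaussian observation to control a covariance is the stochastic localization of \citet{eldan}, in the form given by \citet{em}. Uniform priors on spheres are familiar from the estimation of bounded normal means (\citealp{berry}), and bounding a sum over pairs with a positive definite kernel is the method of \citet{yudin}. We prove the versions that we need. The Appendix contains every proof.

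\section{Setting}\label{sec:setting}

\subsection{The saturation experiment and the local regime}

We use the model of HOS. There are $K\ge2$ distinct saturations $\pi_1,\dots,\pi_K$. Under saturation $\pi_k$, a uniformly chosen set of $n\pi_k$ units is treated in a cluster of size $n$. The welfare $U_k$ is the expectation of the resulting cluster mean outcome.

\begin{assumption}\label{ass}
(i) Outcomes lie in $[0,1]$, and there is no interference between clusters. Cluster sizes lie in a fixed finite set, each has positive probability, and every $n\pi_k$ is an integer.
(ii) The experiment draws $C$ clusters i.i.d., assigns $C_k$ of them to arm $k$ by complete randomization, and implements the assigned saturations independently across clusters. As $C\to\infty$ with $K$ fixed, $C_k/C\to\alpha_k\in(0,1)$.
(iii) At the reference distribution $P^0$, all $U_k$ equal $u_0$. The expected variance $w_k$ of an arm-$k$ cluster mean, given the size and the treatment vector, is positive.
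\end{assumption}

Let $m(n)\in\R^K$ collect the expected cluster means at size $n$. HOS (Lemma 4.1) construct an efficient estimator $\Ueff$ of $U$ with asymptotic covariance
\begin{equation}\label{eq:V}
V=\operatorname{Cov}\{m(n)\}+\operatorname{diag}(w_k/\alpha_k).
\end{equation}
In their \emph{reduced experiment} only arm labels and cluster means are recorded. There the arm averages are efficient and $V=\operatorname{diag}(v_k/\alpha_k)$, with $v_k$ the variance of a cluster mean in arm $k$.

\subsection{Ranking rules and the loss}

A ranking $\varrho$ is a strict order on the arms. Put $\varrho_{kl}=1$ if it places $k$ above $l$, and $\varrho_{kl}=-1$ otherwise. Its loss at a welfare vector $h$ is the total gap of the misordered pairs,
\begin{equation}\label{eq:loss}
L(\varrho,h)=\frac12\sum_{k<l}\bigl\{|h_k-h_l|-\varrho_{kl}(h_k-h_l)\bigr\}.
\end{equation}
Let $\mathcal B_C(b)$ consist of the distributions in the model with $\sum_k\alpha_kH^2(P_k,P^0_k)\le b^2/C$, where $P_k$ is the law of an arm-$k$ observation and $H$ is the Hellinger distance. The local asymptotic minimax regret is
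\[
\Rloc=\lim_{b\to\infty}\liminf_{C\to\infty}\ \inf_{\delta_C}\sup_{P\in\mathcal B_C(b)}\sqrt C\,\E_PL(\delta_C,U(P)).
\]
The local maximum regret of a given sequence of rules is defined by dropping the infimum and using $\limsup$.

In the limit experiment one observes $X\sim\Normal(h,V)$, with $h\in\R^K$ unknown and $V$ positive definite. A possibly randomized rule $\delta$ has risk $\Reg_V(\delta,h)=\E_hL(\delta(X),h)$, and $\Reg^*(V)=\inf_\delta\sup_h\Reg_V(\delta,h)$. Let $s_{kl}$ be the standard deviation of $X_k-X_l$ and put $Q(V)=\sum_{k<l}s_{kl}$. Write $\Phi$ and $\varphi$ for the standard normal distribution function and density, $\varphi_0=\varphi(0)$ and $f(u)=u\Phi(-u)$. ES sorts the coordinates of $X$, and its maximum risk is
\[
\MES(V)=\sup_h\sum_{k<l}s_{kl}\,f\bigl(|h_k-h_l|/s_{kl}\bigr).
\]

A rule satisfies \emph{independence of irrelevant alternatives} (IIA) if, for each pair, the probability given $X$ that it places $k$ above $l$ is a function of $(X_k,X_l)$. That function may depend on $V$. Let $\RIIA(V)$ be the infimum of the maximum risk over such rules. ES is one of them, so $\Reg^*\le\RIIA\le\MES$.

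The following routine complement to HOS lets us work in the limit experiment from now on.

\begin{proposition}\label{prop:transfer}
(i) Under Assumption~\ref{ass}, $\Rloc=\Reg^*(V)$, and the ranking of $\Ueff$ has local maximum regret $\MES(V)$. The same holds for the arm averages in the reduced experiment.
(ii) Every positive definite matrix is a positive multiple of the covariance \eqref{eq:V} of some experiment that satisfies Assumption~\ref{ass}.
\end{proposition}

\section{Sharp near-minimaxity and the allocation of clusters}\label{sec:main}

\subsection{The best universal factor}

The ratio $\MES(V)/\Reg^*(V)$ does not change when $V$ is rescaled. By Proposition~\ref{prop:transfer}, the best factor that is valid for all experiments with $K$ saturations is therefore
\[
\Gamma_K=\sup_V\frac{\MES(V)}{\Reg^*(V)},
\]
where $V$ ranges over the positive definite $K\times K$ matrices. Define
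\[
a^*=\max_{u\ge0}f(u)\approx0.169971,\qquad
b^*=\varphi_0\max_{\tau\ge0}\Bigl(\tau-\frac{\tau^2}{\sqrt{1+\tau^2}}\Bigr)\approx0.119796.
\]
Theorem 4.1 of HOS gives $b^*Q\le\Reg^*\le\MES\le a^*Q$, and so $\Gamma_K\le a^*/b^*$. For $\omega$ uniform on the unit sphere of $\R^d$, put
\[
b_d=\sup_{r>0}\E f(r|\omega_1|).
\]

\begin{theorem}[Sharp factor]\label{thm:sharp}
The following hold, with absolute implied constants.
\begin{enumerate}
\item[(i)] (Lower bound.) For every $K$ and $V$, $\Reg^*(V)\ge b_{K-1}Q(V)$, and $b_{K-1}>b^*$.
\item[(ii)] (Extremal covariances.) There are positive definite $K\times K$ matrices $V_K$ such that, as $K\to\infty$,
\[
\frac{\Reg^*(V_K)}{Q(V_K)}\le b^*+O(K^{-1/30}\log K),\qquad
\frac{\RIIA(V_K)}{Q(V_K)}\ge a^*-O(K^{-1/5}).
\]
\item[(iii)] (Factor.) We have
\[
\frac{a^*}{b^*}-O(K^{-1/30}\log K)\le\Gamma_K\le\frac{a^*}{b_{K-1}}<\frac{a^*}{b^*}.
\]
In particular $\sup_K\Gamma_K=\lim_K\Gamma_K=a^*/b^*$. The same is true with $\RIIA$ in place of $\MES$ in the definition of $\Gamma_K$.
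\end{enumerate}
\end{theorem}

Part (i) refines the argument of HOS. Their Gaussian prior is a mixture of uniform priors on ellipsoids. ES is Bayes against each of these, so we may keep the least favourable one.

Part (ii) is the substantial step. Most arms of $V_K$ are estimated almost exactly. The errors of the other $N$ arms are linear combinations of $d$ common factors, with $1\ll d\ll N\ll K$. Nearly all of $Q$ comes from pairs that contain one arm of each kind. Against ES, nature can put all these pairs at their worst gap at once, at a cost close to $a^*Q$. A rule that uses the whole of $X$, however, learns $h$ almost exactly outside $d$ directions. Nature's remaining uncertainty enters each gap through a projection of one $d$-dimensional vector. Most such projections behave like normal scale mixtures, and these cost at most about $b^*$ per unit of standard deviation.

The last claim in (iii) identifies $a^*/b^*$ as the worst-case price of IIA. Shrinking each estimate by a fixed amount that depends on its precision, or shifting it by a multiple of its standard error, cannot give a better universal factor than ES has.

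\subsection{Independent arms}

Let $V=\operatorname{diag}(\sigma_1^2,\dots,\sigma_K^2)$. This is the case in the reduced experiment, and in the full experiment when $m(n)$ does not depend on $n$. Define
\[
p_{kl}=\frac{4\sigma_k^2\sigma_l^2}{(\sigma_k^2+\sigma_l^2)^2}\in(0,1],\qquad
\bar p=\frac1{Q(V)}\sum_{k<l}s_{kl}\,p_{kl}.
\]
The index $\bar p$ equals one when the variances are equal. It is small when most of $Q$ comes from pairs of very different precision. Put
\begin{equation}\label{eq:Mbar}
\overline M(V)=Q(V)\min\Bigl\{a^*,\ 0.17(1-\bar p)+0.1445\,\bar p+\frac{0.06}{K-1}\Bigr\}.
\end{equation}

\begin{theorem}[Independent arms]\label{thm:indep}
Let $K\ge2$ and let $V$ be diagonal.
\begin{enumerate}
\item[(i)] (Lower bound.) $\Reg^*(V)\ge\{0.1429(1-\bar p)+0.1169\,\bar p\}\,Q(V)$.
\item[(ii)] (Upper bound.) $\MES(V)\le\overline M(V)$.
\item[(iii)] (Factor.) $\MES(V)\le\overline M(V)\le\rho_K\Reg^*(V)$, where
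\[
\rho_K=\min\Bigl\{\frac{a^*}{b_{K-1}},\ 1.323,\ 1.237+\frac{0.514}{K-1}\Bigr\}.
\]
\end{enumerate}
\end{theorem}

The two bounds move together. When the variances are similar, the pairs cannot all sit near their worst gap, so ES does better than $a^*Q$. When the variances are very different, a bimodal prior is harder than the Gaussian one, so every rule does worse than $b^*Q$. Theorem~\ref{thm:sharp}(ii) shows that correlation can remove both effects at once.

\subsection{Allocating clusters}

Consider the reduced experiment with $m_k>0$ clusters in arm $k$, so that the estimates have covariance $V(m)=\operatorname{diag}(v_k/m_k)$. As in HOS, the counts are treated as real numbers and must satisfy $\sum_kc_km_k=B$ for given positive costs and budget. Let $\Reg^{**}=\inf_m\Reg^*(V(m))$ be the best maximum regret over allocations and rules together.

\begin{corollary}[Allocation]\label{cor:alloc}
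The allocation $m^*$ of HOS, which minimizes $Q(V(m))$, satisfies $\MES(V(m^*))\le(a^*/b_{K-1})\Reg^{**}$. A minimizer $m^\circ$ of $\overline M(V(m))$ exists and satisfies
\[
\MES(V(m^\circ))\le\rho_K\Reg^{**}\le1.323\,\Reg^{**}.
\]
\end{corollary}

The criterion $\overline M$ is explicit, although we do not claim that it is convex.

\section{Numerical values and the Zomba experiment}\label{sec:app}

Table~\ref{tab:factors} evaluates the factors. Its entries follow from the theorems and Lemma~\ref{lem:bd}, and involve no simulation.

\begin{table}[ht]
\centering
\caption{Upper bounds on $\MES(V)/\Reg^*(V)$}\label{tab:factors}
\begin{tabular}{lcccccc}
\toprule
 & $K=3$ & $K=4$ & $K=5$ & $K=6$ & All $K$ & $K\to\infty$\\
\midrule
HOS & 1.419 & 1.419 & 1.419 & 1.419 & 1.419 & 1.419\\
Any $V$ & 1.206 & 1.284 & 1.323 & 1.345 & $a^*/b^*$ (sharp) & $a^*/b^*$ (sharp)\\
Diagonal $V$ & 1.206 & 1.284 & 1.323 & 1.323 & 1.323 & 1.237\\
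\bottomrule
\end{tabular}
\end{table}

HOS rank four saturations of cash transfers in Zomba, Malawi, and report plug-in values of the bound $a^*Q$ between 0.061 and 0.071. Their theorem puts the minimax regret at no less than 70.4\% of that bound. Theorem~\ref{thm:sharp}(i) raises this to 77.9\%. Like theirs, this statement is a local asymptotic approximation with estimated variances, and it concerns rules based on the cluster means.

\section{Conclusion}

The best universal factor for the ES ranking is $a^*/b^*$, and any rule with a smaller one must give up IIA. The factor is strictly smaller for each fixed menu, and it is uniformly smaller for independent arms. The extremal menus that we construct are very large, and we have not optimized the exponent $1/30$. The rule that outperforms ES on them comes from the minimax theorem, and an explicit version would be of interest. We do not claim that the bounds for fixed $K\ge3$ or for independent arms are sharp.

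\clearpage
\appendix
\begin{center}{\Large Appendix}\end{center}

\noindent The results of the main text are proved in Appendix~\ref{app:proofs}. Theorem~\ref{thm:sharp}(ii) relies on four lemmas, which are in Appendix~\ref{app:highdim}. Appendix~\ref{app:num} verifies the numerical constants.

\section{Proofs}\label{app:proofs}

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm. The letter $Z$ denotes a standard normal variable or vector, independent of everything else. Four facts are used repeatedly.

First, each term of \eqref{eq:loss} is 1-Lipschitz in $h_k-h_l$. Hence, for $\varepsilon>0$,
\begin{equation}\label{eq:lip}
\E\max_\varrho|L(\varrho,h+\varepsilon Z)-L(\varrho,h)|\le\varepsilon\sum_{k<l}\E|Z_k-Z_l|\le\varepsilon K^2.
\end{equation}

Second, let $h$ have a prior $\Pi$ with a finite mean, and put $\hat h=\E(h\mid X)$. Sorting $\hat h$ minimizes the posterior expectation of every term of \eqref{eq:loss} at once. The Bayes risk is therefore
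\begin{equation}\label{eq:bayes}
r_V(\Pi)=\frac12\sum_{k<l}\bigl\{\E|h_k-h_l|-\E|\hat h_k-\hat h_l|\bigr\}\le\Reg^*(V).
\end{equation}

Third,
\begin{equation}\label{eq:minimax}
\Reg^*(V)=\sup\{r_V(\Pi):\Pi\text{ has finite support}\}.
\end{equation}
Indeed, the randomized rules form a convex, weak-$*$ compact subset of $L^\infty(\R^K)^{K!}$, on which each $\Reg_V(\cdot,h)$ is affine and continuous. The theorem of \citet{fan} allows the infimum and supremum to be exchanged for a function that is convex and lower semicontinuous on a compact convex set and concave in its other argument.

Fourth, $f(|x|)=|x|/2-x\{\Phi(x)-1/2\}$, and Gaussian integration by parts gives
\begin{equation}\label{eq:F}
F(v):=\E f(\sqrt v\,|Z|)=\varphi_0\Bigl(\sqrt v-\frac v{\sqrt{1+v}}\Bigr),\qquad b^*=\max_{v\ge0}F(v).
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:transfer}]
(i) We use two results of HOS. Both also hold in the reduced experiment, with the arm averages in place of $\Ueff$.
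\begin{enumerate}
\item[(H1)] (Steps 1 and 2 in the proof of their Theorem 4.1.) For each $h$ there are distributions $P_{C,h}$, which lie in $\mathcal B_C(b)$ for some $b$ and all large $C$, with $\sqrt C\{U(P_{C,h})-u_0\1\}\to h$. Moreover $\Rloc\ge r_V(\Pi)$ for every finitely supported $\Pi$.
\item[(H2)] (Their Lemmas B.1--B.3.) If $P_C\in\mathcal B_C(b)$, then $h_C=\sqrt C\{U(P_C)-u_0\1\}$ is bounded and $\sqrt C\{\Ueff-U(P_C)\}$ converges in distribution to $\Normal(0,V)$. Along a subsequence with $h_C\to h$, the scaled risk of the ranking of $\Ueff$ tends to the Gaussian risk of ES at $h$.
\end{enumerate}
Together they show that the local maximum regret of that ranking is $\MES(V)$. By (H1) and \eqref{eq:minimax}, $\Rloc\ge\Reg^*(V)$.

For the converse, take any rule $\delta$ in the limit experiment and put $\delta_\varepsilon(x)=\delta(x+\varepsilon Z)$. The probability that $\delta_\varepsilon(x)$ equals a given ranking is continuous in $x$. By \eqref{eq:lip},
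\[
\Reg_V(\delta_\varepsilon,h)\le\E\Reg_V(\delta,h+\varepsilon Z)+\varepsilon K^2.
\]
Apply $\delta_\varepsilon$ to $\sqrt C(\Ueff-u_0\1)$. By (H2), its scaled risk tends to $\Reg_V(\delta_\varepsilon,h)$ along every subsequence with $h_C\to h$. Hence $\Rloc\le\sup_h\Reg_V(\delta,h)+\varepsilon K^2$. Let $\varepsilon\to0$ and take the infimum over $\delta$.

(ii) Write the matrix as $\sum_{i=1}^K\beta_i\beta_i'+\varepsilon^2I$ with $\beta_i\in\R^K$ and $\varepsilon>0$. Take $\pi_k=k/K$, $\alpha_k=1/K$, and the $2K$ equally likely sizes $K,2K,\dots,2K^2$. Assign to these sizes the $2K$ vectors $m(n)=\frac12\1\pm\gamma\sqrt K\beta_i$. Each cluster also draws an independent fair sign $\varsigma$. If $n\pi_k$ of its units are treated, all its units have outcome $m_k(n)+\gamma\varepsilon K^{-1/2}\varsigma$. At other treated counts the outcome is $1/2$. For small $\gamma>0$, Assumption~\ref{ass} holds with $u_0=1/2$, and \eqref{eq:V} is $\gamma^2$ times the given matrix.
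\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}(i)]
The vectors $V^{1/2}(e_k-e_l)$ have lengths $s_{kl}$ and span a subspace $E$ of dimension $d=K-1$. Let $\theta$ be uniform on the sphere of radius $r$ in $E$, and put $h=V^{1/2}\theta$. Then $Y=V^{-1/2}X\sim\Normal(\theta,I)$. The posterior density of $\theta$ on the sphere is proportional to $\exp\langle\theta,Y\rangle$, so its mean is a positive multiple of the projection of $Y$ on $E$. Thus $\hat h_k-\hat h_l$ is a positive multiple of $X_k-X_l$, and ES is Bayes. Each $(h_k-h_l)/s_{kl}$ is distributed as $r\omega_1$, so the Bayes risk is $Q(V)G_d(r)$, where $G_d(r)=\E f(r|\omega_1|)$. Taking the supremum over $r$ gives the bound.

Let $v^*$ maximize $F$ and let $Z$ have dimension $d$. In polar coordinates, $b^*=\E G_d(\sqrt{v^*}\,|Z|)$. Since $G_d\le b_d$ and $G_d(r)\to0$ as $r\to0$, it follows that $b^*<b_d$.
\end{proof}

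\begin{proof}[Proof of Theorem~\ref{thm:sharp}(ii)--(iii)]
\emph{Step 1: the covariance.} Let $K$ be large, $d=\lfloor K^{1/5}\rfloor$, $N=d^4$ and $N_0=K-N$, so that $N/N_0\le1/(d-1)$. Take $g_1,\dots,g_N\in\R^d$ from Lemma~\ref{lem:design}. Let $A$ be the $K\times d$ matrix whose $j$-th row is $g_j'/\sqrt d$ for $j\le N$ and whose other rows are zero. It has rank $d$. Put
\[
V=V_K=AA'+\varepsilon^2I,\qquad\varepsilon=K^{-2}.
\]
Call the arms $j\le N$ \emph{noisy} and the others \emph{precise}. A pair with one arm of each kind is \emph{mixed}. Let $S=N_0\sum_j|g_j|/\sqrt d$. By Lemma~\ref{lem:design}(b) and the triangle inequality,
\begin{equation}\label{eq:S}
N_0N(1-2d^{-1/2})\le S\le Q(V)\le S+SN/N_0+1.
\end{equation}

\emph{Step 2: rules that satisfy IIA.} Let $u^*$ maximize $f$. Set $h_k=0$ on the precise arms and $h_j=\pm u^*V_{jj}^{1/2}$, with independent fair signs, on the noisy arms. For a mixed pair $(j,k)$, the variable $X_k$ is independent of $(h_j,X_j)$. Under IIA the ordering of this pair is therefore a randomized test of the sign of $h_j$ based on $X_j$ alone. By the Neyman--Pearson lemma it errs with probability at least $\Phi(-u^*)$. The pair thus costs at least $a^*V_{jj}^{1/2}\ge a^*|g_j|/\sqrt d$. Summing and using \eqref{eq:S},
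\[
\RIIA(V)\ge a^*S\ge\{a^*-O(1/d)\}Q(V).
\]

\emph{Step 3: reduction to the common factors.} Fix a finitely supported prior $\Pi$. All bounds below are uniform in $\Pi$. Write
\[
X=\tilde h+A\xi,\qquad\tilde h=h+\varepsilon Z,\qquad\xi\sim\Normal(0,I_d),
\]
with $h$, $Z$ and $\xi$ independent. Consider the rule that sorts $\E(\tilde h\mid X)$. Let $\ell_{kl}$ be its expected loss on the pair $(k,l)$ when the loss is evaluated at $\tilde h$. By \eqref{eq:lip}, $r_V(\Pi)\le\sum_{k<l}\ell_{kl}+1$.

As in \eqref{eq:bayes}, this rule is optimal for each pair, so it does at least as well as comparing $X_k$ with $X_l$. Hence $\ell_{kl}=0$ for two precise arms, and $\ell_{ij}\le a^*|g_i-g_j|/\sqrt d$ for two noisy arms. It follows that
\begin{equation}\label{eq:mixed}
r_V(\Pi)\le\sum_{j\le N<k}\ell_{jk}+a^*SN/N_0+1.
\end{equation}
Decompose $\tilde h=h^\perp+A\theta$ with $A'h^\perp=0$ and $\theta\in\R^d$. Observing $X$ is equivalent to observing $h^\perp$ and $\theta+\xi$.

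\emph{Step 4: conditioning on part of the data.} Realize $\xi$ as $W_1$, where $W$ is a standard Brownian motion in $\R^d$ independent of $\tilde h$. Put $Y_t=t\theta+W_t$ and $\G_t=\sigma(h^\perp,Y_u:u\le t)$. The bridge $(Y_u-uY_1)_{u\le1}$ is independent of $(\tilde h,W_1)$, so $\E(\theta\mid\G_1)=\E(\theta\mid X)$.

Take the time $t\in[d^{-1/6},2d^{-1/6}]$ supplied by Lemma~\ref{lem:local} with $t_0=d^{-1/6}$. For large $d$ we have $t\le1/2$. Define
\[
\vartheta=\frac{\theta-\E(\theta\mid\G_t)}{\sqrt d},\qquad
\hat\vartheta=\E(\vartheta\mid\G_1),\qquad
\Sigma=\operatorname{Cov}(\vartheta\mid\G_t).
\]
The lemma gives
\begin{equation}\label{eq:Sigma}
\E\tr\Sigma\le d^{1/6},\qquad\E\|\Sigma\|_F\le d^{-1/3}.
\end{equation}
Given $\G_t$, both $\vartheta$ and $\hat\vartheta$ are centred. The conditional covariance of $\hat\vartheta$ lies between $0$ and $\Sigma$, so its trace and Frobenius norm are at most those of $\Sigma$.

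\emph{Step 5: the mixed pairs.} For a mixed pair, $\tilde h_j-\tilde h_k=c_{jk}+\langle g_j,\vartheta\rangle$, where $c_{jk}$ is $\G_t$-measurable. Its mean given $X$ is $c_{jk}+\langle g_j,\hat\vartheta\rangle$. Hence
\[
\ell_{jk}=\tfrac12\E|c_{jk}+\langle g_j,\vartheta\rangle|-\tfrac12\E|c_{jk}+\langle g_j,\hat\vartheta\rangle|.
\]
Let $D_j$ and $\hat D_j$ be the errors of Lemma~\ref{lem:proj} for the conditional laws of $\vartheta$ and $\hat\vartheta$ given $\G_t$. They are uniform in the shift, so they apply at $c_{jk}$. The derivative of $\tau\mapsto\E|c+\tau Z|$ on $(0,\infty)$ is $2\varphi(c/\tau)\in[0,2\varphi_0]$. Therefore
\begin{equation}\label{eq:ell}
\ell_{jk}\le\varphi_0\,\E(|\vartheta|-|\hat\vartheta|)_++\tfrac12\E(D_j+\hat D_j).
\end{equation}
By Lemma~\ref{lem:proj}, \eqref{eq:Sigma} and Jensen's inequality, the average over $j$ of the last term is $O(d^{-1/6}\log d)$.

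For the first term, put $\nu=(1-t)^{-1/2}$ and
\[
y=\frac1{\sqrt d}\Bigl\{\frac{Y_1-Y_t}{1-t}-\E(\theta\mid\G_t)\Bigr\}
=\vartheta+\frac\nu{\sqrt d}\cdot\frac{W_1-W_t}{\sqrt{1-t}}.
\]
The last factor is standard normal and independent of $(\G_t,\theta)$. Since $\hat\vartheta$ is a function of $\G_t$ and $Y_1$, we have $\hat\vartheta=\E(\vartheta\mid\G_t,y)$. Lemma~\ref{lem:radial}, applied given $\G_t$, bounds the first term of \eqref{eq:ell} by $\nu(b^*+5d^{-1/2})=b^*+O(d^{-1/6})$.

\emph{Step 6: summation.} We have shown that
\[
\sum_{j\le N<k}\ell_{jk}\le N_0N\{b^*+O(d^{-1/6}\log d)\}.
\]
By \eqref{eq:S} and \eqref{eq:mixed}, $r_V(\Pi)\le\{b^*+O(d^{-1/6}\log d)\}Q(V)$. By \eqref{eq:minimax}, the same bound holds for $\Reg^*(V)$. Together with Step 2, this proves (ii). Part (iii) follows from (i), (ii) and $\RIIA\le\MES\le a^*Q$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:indep}(i)]
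Put $v=1/6$ and $h_k=\sigma_k\theta_k$, where the $\theta_k$ are i.i.d.\ with density $v^{-3/2}\theta^2\varphi(\theta/\sqrt v)$. Fix a pair, labelled so that $r=\sigma_l/\sigma_k\le1$, and write $s=s_{kl}$ and $p=p_{kl}$. We compute the expected loss of ES on this pair, and then bound what the Bayes rule saves.

\emph{Step 1: the loss of ES.} The characteristic function of $\theta_k$ is $(1-vz^2)e^{-vz^2/2}$. That of $(h_k-h_l)/s$ is therefore
\[
\bigl(1-vz^2+\tfrac14pv^2z^4\bigr)e^{-vz^2/2}=(1+2v\partial_v+pv^2\partial_v^2)\,e^{-vz^2/2}.
\]
Its density is the same differential operator applied to the $\Normal(0,v)$ density. The expected loss of ES is thus $s\{F+2vF'+pv^2F''\}$, with $F$ as in \eqref{eq:F}. At $v=1/6$,
\begin{align*}
F+2vF'&=\varphi_0\Bigl(\frac2{\sqrt6}-\frac{20}{7\sqrt{42}}\Bigr)=0.149854\ldots,\\
v^2F''&=\varphi_0\Bigl(\frac{25}{196\sqrt{42}}-\frac1{4\sqrt6}\Bigr)=-0.032865\ldots.
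\end{align*}
So ES loses at least $s\{0.14985(1-p)+0.1169p\}$.

\emph{Step 2: the posterior mean.} Put $y_k=X_k/(\sigma_k\sqrt{1+v})$, and abbreviate $x=vy^2$. Under a $\Normal(0,v)$ prior, $y_k$ would be standard normal, and $\theta_k$ given $y_k=y$ would be normal with mean $vy/\sqrt{1+v}$ and variance $v/(1+v)$. Our prior reweights this joint law by $\theta_k^2/v$. Hence $y_k$ has density $(1+x)\varphi(y)/(1+v)$, and the posterior mean $\mu(y)$ of $\theta_k$ satisfies
\[
\mu(y)=\frac{vy}{\sqrt{1+v}}\Bigl(1+\frac2{1+x}\Bigr),\qquad
\mu'(y)=\frac v{\sqrt{1+v}}\cdot\frac{3+x^2}{(1+x)^2}>0.
\]
Since $(1+y^2/6)^3\le e^{y^2/2}$, the density of $\mu(y_k)$ at the point $\mu(y)$ is
\[
\frac{(1+x)^3\varphi(y)}{v\sqrt{1+v}\,(3+x^2)}\le q:=\frac{\varphi_0}{3v\sqrt{1+v}}.
\]

\emph{Step 3: the saving of the Bayes rule.} ES compares $\mu(y_k)$ with $\mu(ry_l)$, while the Bayes rule compares it with $r\mu(y_l)$. They disagree only when $\mu(y_k)$ lies between these two numbers, and the posterior saving is then $\sigma_k|\mu(y_k)-r\mu(y_l)|$. Conditioning on $y_l$, the expected saving is at most $\frac12\sigma_kq\,\E\gamma(y_l)^2$, where
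\[
\gamma(y)=\mu(ry)-r\mu(y)=\frac v{\sqrt{1+v}}\cdot\frac{2r(1-r^2)xy}{(1+r^2x)(1+x)}.
\]
Use $(1+r^2x)^2\ge4r^2x$, then $1+x\ge2\sqrt x$ and $\E|Z|^3=4\varphi_0$. This gives
\[
\E\gamma(y_l)^2\le\frac{v^2(1-r^2)^2}{(1+v)^2}\int\frac{xy^2}{1+x}\,\varphi(y)\,dy
\le\frac{2\varphi_0v^{5/2}(1-r^2)^2}{(1+v)^2}.
\]
The expected saving is therefore at most $\sigma_k(1-r^2)^2/(7^{5/2}\pi)$. Now
\[
\sigma_k(1-r^2)^2=s(1+r^2)^{3/2}(1-p)\le2^{3/2}s(1-p),
\]
and $2^{3/2}/(7^{5/2}\pi)<0.00695$. So the Bayes rule loses at least $s\{0.1429(1-p)+0.1169p\}$ on the pair. Sum over pairs and apply \eqref{eq:bayes}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:indep}(ii)--(iii)]
(ii) Let $\lambda^2=2/11$ and $J(u)=(1-u^2/\lambda^2)e^{-u^2/(2\lambda^2)}$. Fix $h$. For all $k$ and $l$, including $k=l$, put $t_{kl}=(\sigma_k^2+\sigma_l^2)^{1/2}$ and $u_{kl}=|h_k-h_l|/t_{kl}$. Differentiating the Gaussian Fourier integral twice gives
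\[
0\le\int_\R z^2\Bigl|\sum_k\sigma_k^2\,e^{izh_k-\lambda^2\sigma_k^2z^2/2}\Bigr|^2dz
=\frac{\sqrt{2\pi}}{4\lambda^3}\sum_{k,l}\frac{4\sigma_k^2\sigma_l^2}{t_{kl}^3}\,J(u_{kl}).
\]
In the last sum, a term with $k\ne l$ equals $s_{kl}p_{kl}J(u_{kl})$, and a term with $k=l$ equals $\sqrt2\sigma_k$. Also $(K-1)\sum_k\sigma_k=\sum_{k<l}(\sigma_k+\sigma_l)\le\sqrt2\,Q$. Hence
\[
\sum_{k<l}s_{kl}p_{kl}J(u_{kl})+\frac Q{K-1}\ge0.
\]
Add $0.06$ times this quantity to the risk of ES. The risk is then at most
\[
\sum_{k<l}s_{kl}\Bigl[(1-p_{kl})f(u_{kl})+p_{kl}\{f(u_{kl})+0.06J(u_{kl})\}\Bigr]+\frac{0.06\,Q}{K-1}.
\]
We have $f\le a^*<0.17$, and $f+0.06J\le0.1445$ by Lemma~\ref{lem:kernel}. Together with $\MES\le a^*Q$, this proves (ii).

(iii) Theorem~\ref{thm:sharp}(i) gives $\overline M/\Reg^*\le a^*/b_{K-1}$. Part (i) of the present theorem gives
\[
\frac{\overline M}{\Reg^*}\le\max\Bigl\{\frac{0.17}{0.1429},\frac{0.1445}{0.1169}\Bigr\}+\frac{0.06}{0.1169(K-1)}\le1.237+\frac{0.514}{K-1}.
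\]
The first bound is at most $1.323$ for $K\le5$, by Lemma~\ref{lem:bd}. The second is at most $1.323$ for $K\ge7$. For $K=6$, average the lower bound in (i) and the bound $\Reg^*\ge0.1264\,Q$ with weights $3/4$ and $1/4$. This gives
\[
\frac{\overline M}{\Reg^*}\le\frac{0.182(1-\bar p)+0.1565\,\bar p}{0.1387(1-\bar p)+0.1192\,\bar p}<1.314,
\]
which completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:alloc}]
For every feasible $m$,
\[
\MES(V(m^*))\le a^*Q(V(m^*))\le a^*Q(V(m))\le(a^*/b_{K-1})\Reg^*(V(m)).
\]
The function $m\mapsto\overline M(V(m))$ is continuous and at least $0.1445\,Q(V(m))$, which diverges when any $m_k\to0$. It therefore has a minimizer $m^\circ$ on the budget set. By Theorem~\ref{thm:indep}, $\MES(V(m^\circ))\le\overline M(V(m))\le\rho_K\Reg^*(V(m))$. Take infima over $m$.
\end{proof}

\section{Projections and posterior means in high dimension}\label{app:highdim}

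\subsection{Nearly normal projections}

The prior is chosen after the covariance, so we need a single set of directions that works for every distribution.

\begin{lemma}\label{lem:design}
For all large $d$ and $N=d^4$ there are $g_1,\dots,g_N\in\R^d$ such that:
\begin{enumerate}
\item[(a)] $\frac12I\preceq N^{-1}\sum_jg_jg_j'\preceq2I$;
\item[(b)] $N^{-1}\sum_j|g_j|\ge\sqrt d-2$;
\item[(c)] $\Psi(x)=N^{-1}\sum_je^{i\langle g_j,x\rangle}$ satisfies $|\Psi(x)-e^{-|x|^2/2}|\le(1+|x|^2)/d$ for all $x\in\R^d$.
\end{enumerate}
\end{lemma}

\begin{proof}
Draw the $g_j$ i.i.d.\ from $\Normal(0,I_d)$. Then $\E\|N^{-1}\sum_jg_jg_j'-I\|_F^2=d(d+1)/N$. The Gaussian Poincar\'e inequality gives $\operatorname{Var}|g_j|\le1$, and hence $\E|g_j|\ge\sqrt d-1$. By Chebyshev's inequality, (a) and (b) hold with probability tending to one.

Claim (c) is trivial when $|x|^2\ge2d$. The ball $|x|^2\le2d$ has a $1/(6d)$-net with $e^{O(d\log d)}$ points. At each of them, Hoeffding's inequality for the real and imaginary parts shows that the error exceeds $1/(2d)$ with probability at most $4e^{-N/(16d^2)}=4e^{-d^2/16}$. With probability tending to one, this happens at no point of the net. Under (a), the function $\Psi(x)-e^{-|x|^2/2}$ is 3-Lipschitz, so the error is then at most $1/d$ on the whole ball.
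\end{proof}

\begin{lemma}\label{lem:proj}
Let $g_1,\dots,g_N$ be as in Lemma~\ref{lem:design}. Let $\vartheta$ be any centred random vector in $\R^d$ with covariance $\Sigma$, put $T=\tr\Sigma$, and define
\[
D_j=\sup_{c\in\R}\Bigl|\,\E\bigl|c+\langle g_j,\vartheta\rangle\bigr|-\E\bigl|c+|\vartheta|Z\bigr|\,\Bigr|,
\]
where $Z$ is scalar. Then
\[
\frac1N\sum_jD_j\le d^{-1/3}T+(\|\Sigma\|_F+4T/d)^{1/2}\log d+3d^{-1/6}.
\]
\end{lemma}

\begin{proof}
Let $\phi_j(z)=\E e^{iz\langle g_j,\vartheta\rangle}$ and $\phi(z)=\E e^{-z^2|\vartheta|^2/2}$ be the characteristic functions of $\langle g_j,\vartheta\rangle$ and $|\vartheta|Z$. Put $\Delta(z)=N^{-1}\sum_j|\phi_j(z)-\phi(z)|$. The identity $|x|=\frac2\pi\int_0^\infty(1-\cos zx)z^{-2}dz$ gives
\[
\frac1N\sum_jD_j\le\frac2\pi\int_0^\infty\frac{\Delta(z)}{z^2}\,dz.
\]
Clearly $\Delta\le2$. Both variables are centred, so (a) gives $\Delta(z)\le\frac32Tz^2$. For a third bound, let $\tilde\vartheta$ be an independent copy of $\vartheta$. By the Cauchy--Schwarz inequality and (c),
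\begin{align*}
\Delta(z)^2&\le\E\Psi\{z(\vartheta-\tilde\vartheta)\}-2\phi(z)\operatorname{Re}\E\Psi(z\vartheta)+\phi(z)^2\\
&\le\E\bigl\{e^{-z^2|\vartheta-\tilde\vartheta|^2/2}-e^{-z^2(|\vartheta|^2+|\tilde\vartheta|^2)/2}\bigr\}+(3+4z^2T)/d\\
&\le z^2\,\E|\langle\vartheta,\tilde\vartheta\rangle|+(3+4z^2T)/d.
\end{align*}
The last line holds because $e^{-x}$ is 1-Lipschitz on $[0,\infty)$. Since $\E\langle\vartheta,\tilde\vartheta\rangle^2=\|\Sigma\|_F^2$, we obtain
\[
\Delta(z)\le z(\|\Sigma\|_F+4T/d)^{1/2}+(3/d)^{1/2}.
\]
Use this bound on $[d^{-1/3},d^{1/3}]$, the quadratic bound below that interval and the constant bound above it. The integral is at most
\[
\tfrac32d^{-1/3}T+\tfrac23(\|\Sigma\|_F+4T/d)^{1/2}\log d+\sqrt3\,d^{-1/6}+2d^{-1/3},
\]
and the claim follows.
\end{proof}

\subsection{Posterior covariance and the length of the posterior mean}

The next lemma is a form of the localization estimate of \citet{eldan} and \citet{em}.

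\begin{lemma}\label{lem:local}
Let $\theta\in\R^d$ be square integrable, and let $W$ be a standard Brownian motion independent of $(h^\perp,\theta)$. Put $Y_t=t\theta+W_t$, $\G_t=\sigma(h^\perp,Y_u:u\le t)$ and $\Omega_t=\operatorname{Cov}(\theta\mid\G_t)$. For every $t_0>0$ there is a nonrandom $t\in[t_0,2t_0]$ with
\[
\E\tr\Omega_t\le d/t_0,\qquad\E\|\Omega_t\|_F^2\le d/t_0^2.
\]
\end{lemma}

\begin{proof}
The function $\kappa(t)=\E\tr\Omega_t$ is the smallest mean squared error of a $\G_t$-measurable estimator. It is nonincreasing, and the estimator $Y_t/t$ shows that $\kappa(t)\le d/t$. Given $\G_t$, the best affine predictor of $\theta$ from $Y_{t+\eta}-Y_t$ has error covariance $\Omega_t(I+\eta\Omega_t)^{-1}$. Therefore
\[
\{\kappa(t)-\kappa(t+\eta)\}/\eta\ge\E\tr\{\Omega_t^2(I+\eta\Omega_t)^{-1}\}.
\]
Let $\eta\downarrow0$. By monotone convergence, $-\kappa'(t)\ge\E\|\Omega_t\|_F^2$ wherever $\kappa$ is differentiable, which is almost everywhere. Since $\int_{t_0}^{2t_0}(-\kappa')\le\kappa(t_0)\le d/t_0$, one such point of $[t_0,2t_0]$ has $-\kappa'(t)\le d/t_0^2$.
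\end{proof}

The constant $b^*$ enters the upper bound through the last lemma, which holds for every prior.

\begin{lemma}\label{lem:radial}
Let $\vartheta\in\R^d$ be integrable, $\nu>0$, $y=\vartheta+\nu Z/\sqrt d$ and $\hat\vartheta=\E(\vartheta\mid y)$. Then
\[
\varphi_0\,\E(|\vartheta|-|\hat\vartheta|)_+\le\nu(b^*+5d^{-1/2}).
\]
\end{lemma}

\begin{proof}
By scaling, take $\nu=1$. Put $\tau=|\vartheta|$. Split $Z/\sqrt d$ into its coordinate $\zeta_1$ along $\vartheta$ and its orthogonal part $\zeta_\perp$, using any axis if $\vartheta=0$. Consider the points $P=(\tau+\zeta_1,|\zeta_\perp|)$ and $P_0=(\tau,1)$ in the plane, and let $\eta=|P-P_0|$. Then $|P|=|y|$ and
\[
\E\eta^2\le\E\zeta_1^2+\E(|\zeta_\perp|^2-1)^2=\frac1d+\frac{2d-1}{d^2}\le\frac3d.
\]
Let $R=\langle\vartheta,y\rangle/|y|$ and $R_0=\tau^2/\sqrt{1+\tau^2}$. These are $\tau$ times the first coordinates of $P/|P|$ and $P_0/|P_0|$. The two unit vectors differ by at most $2\eta/|P_0|$, so $|R-R_0|\le2\eta$.

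The function $\psi(r)=(r-1/r)_+$ is 2-Lipschitz, and $\psi(|P_0|)=R_0$. Hence $|\psi(|y|)-R_0|\le2\eta$ and $R\ge\psi(|y|)-4\eta$. It follows that
\[
|\hat\vartheta|\ge\langle\hat\vartheta,y\rangle/|y|=\E(R\mid y)\ge\psi(|y|)-4\E(\eta\mid y)\ge R_0-2\eta-4\E(\eta\mid y).
\]
By the definition of $b^*$, $0\le\varphi_0(\tau-R_0)\le b^*$. Thus $\varphi_0\E(\tau-|\hat\vartheta|)_+\le b^*+6\varphi_0\sqrt{3/d}$, and $6\sqrt3\,\varphi_0<5$.
\end{proof}

\section{The numerical constants}\label{app:num}

\begin{lemma}\label{lem:bd}
We have $b_1=a^*$, $b_2\ge0.14095$, $b_3\ge0.13243$, $b_4\ge0.12849$ and $b_5\ge0.12640$.
\end{lemma}

\begin{proof}
For $d=1$, $|\omega_1|=1$. For the other cases, note that $e^{-x}$ is at most its Taylor polynomial of degree four on $[0,\infty)$. Integrating gives, for $u\ge0$,
\[
f(u)\ge\frac u2-\varphi_0\Bigl(u^2-\frac{u^4}6+\frac{u^6}{40}-\frac{u^8}{336}+\frac{u^{10}}{3456}\Bigr).
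\]
Put $u=r|\omega_1|$ and use $\E\omega_1^{2j}=\prod_{i=0}^{j-1}(2i+1)/(d+2i)$:
\begin{center}
\begin{tabular}{ccccc}
\toprule
$d$ & $r$ & $\E|\omega_1|$ & Mean of the bracket & Lower bound\\
\midrule
2 & $1$ & $2/\pi$ & 0.444570 & 0.140952\\
3 & $5/4$ & $1/2$ & 0.451351 & 0.132437\\
4 & $3/2$ & $4/(3\pi)$ & 0.475792 & 0.128496\\
5 & $5/3$ & $3/8$ & 0.466477 & 0.126402\\
\bottomrule
\end{tabular}
\end{center}
The last column gives the claim.
\end{proof}

\begin{lemma}\label{lem:kernel}
For all $u\ge0$, $g(u):=u\Phi(-u)+0.06(1-5.5u^2)e^{-2.75u^2}\le0.1445$.
\end{lemma}

\begin{proof}
The function $f$ decreases beyond its maximizer $u^*\approx0.7518$. So for $u\ge1.2$ we have $g(u)\le f(1.2)<0.139$. The values of $g$ on a grid, rounded up, are as follows.
\begin{center}
\begin{tabular}{lccccccc}
\toprule
$u$ & 0 & 0.1 & 0.2 & 0.3 & 0.4 & 0.5 & 0.6\\
$g(u)$ & 0.0600 & 0.1012 & 0.1261 & 0.1383 & 0.1425 & 0.1430 & 0.1428\\
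\midrule
$u$ & 0.7 & 0.8 & 0.9 & 1.0 & 1.1 & 1.2 & \\
$g(u)$ & 0.1430 & 0.1435 & 0.1434 & 0.1414 & 0.1371 & 0.1302 & \\
\bottomrule
\end{tabular}
\end{center}
If $g''\ge-\Lambda$ on an interval of length $0.1$, where $\Lambda\ge0$, then $g$ exceeds the larger endpoint value there by at most $\Lambda/800$. With $x=5.5u^2$,
\[
-g''(u)=(2-u^2)\varphi(u)+0.33(x^2-6x+3)e^{-x/2}.
\]
This is at most $2\varphi_0+0.99<1.8$ everywhere. So $g\le0.1414+0.00225<0.1445$ on $[0,0.3]\cup[1,1.2]$.

On $[0.3,1]$ the first term is at most $1.91\varphi(0.3)<0.7285$. There $x\in[0.495,5.5]$, so $x^2-6x+3\le0.2751$ and $e^{-x/2}\le0.781$, and the second term is at most $0.071$. We may thus take $\Lambda=0.8$, which gives $g\le0.1435+0.001$.
\end{proof}

\end{document}
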